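\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,times}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE \bf Approximate IPA in Queueing Networks with Losses:\\ A Uniform Bound on the Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient estimators derived from stochastic flow models are often evaluated on sample paths of discrete queues, where they are biased. Wardi and Cassandras proposed to justify this practice by bounding the relative error, did so for the $G/D/1/k$ queue, and left networks open. We treat open networks with losses at every node, Markovian routing, general service times and arbitrary arrival streams. The direct network version of their estimator can point in the wrong direction, however large the buffers are. We repair it by replaying the observed events through virtual buffers that are smaller than the real ones by random amounts. The new estimator uses no rates or distributions, and gives all partial derivatives at constant amortized cost per event. Its error, relative to the gradient of a locally averaged loss, can be kept below any prescribed level at all buffer sizes and loads simultaneously. The proof rests on a comparison theorem: the replay reproduces the expected loss of the true network up to a shift of the buffer sizes. The shift is a constant for feed-forward networks with, for example, deterministic or Erlang service. For arbitrary routing and light-tailed service it is logarithmic in the number of jobs, at the price of an arbitrarily small additive error.
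\end{abstract}

\section{Introduction}

Perturbation Analysis (PA) extracts performance sensitivities from one sample path of a discrete event system \cite{HoCao}. Buffer sizes are a difficult case. They are integers, so Infinitesimal Perturbation Analysis (IPA) does not apply directly, and exact finite differences call for a perturbed trajectory for each buffer \cite{CP99}. Stochastic Flow Models (SFM) offer a shortcut. In a fluid queue, the derivative of the loss volume with respect to the buffer size is minus the number of busy periods in which a loss occurs \cite{C02}. This number can be counted on a discrete queue too, with no knowledge of its probability law.

Wardi and Cassandras \cite{WC13} asked when an optimization algorithm driven by such a count can be trusted. Their criterion is that the relative error of the estimator be at most some $\alpha<1$ at every parameter value. They bounded the error for the loss volume of one $G/D/1/k$ queue, and observed that their argument might not carry over to networks.

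We know of no such bound for networks that lose jobs at interior nodes. The IPA estimators of \cite{Sun04} for tandem SFMs are unbiased for the fluid model, and in general involve instantaneous flow rates. The convergence results of \cite{LR19} concern Euler schemes for reflected diffusions. The smoothed pathwise estimators of \cite{CDN24} apply to general networks, where the evidence for their small bias is empirical. Monotonicity and concavity of the throughput are known for various networks with blocking \cite{TW89,AT90,RA98}, but interior losses can destroy both properties.

This paper establishes the criterion of \cite{WC13} for such networks, with two changes. We first show that the counting rule, applied to the discrete path as it stands, can fail even for two deterministic queues in their fluid regime. We therefore apply it to a \emph{replay} of the observed events through randomly reduced buffers. We also measure its error against the gradient of the true expected loss averaged over nearby buffer sizes.

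There are two main results. Proposition 1 places the expected loss of the replay between the expected losses of the true network with $c$ more and with $c$ fewer places per buffer. For feed-forward networks with a broad class of service distributions, $c$ does not depend on the traffic, the horizon or the buffer sizes, so the comparison is informative even when losses are exponentially rare. In general there is an additive error $\delta$, which for light-tailed service times decays exponentially in $c$. Proposition 2 deduces that, for a network of $n$ nodes, averaging over a width of order $nc/\alpha$ gives relative error at most $\alpha$, up to $\delta$, at all parameter values.

Several ingredients are borrowed. Driving other parameter values by an observed event sequence is exact for Markovian systems \cite{CS89}. Virtual queues were used for congestion pricing in \cite{GK99}. The replay is a network with autonomous service in the sense of \cite{Bor65}, and its monotonicity is of the kind studied in \cite{KW96}. Gradients of averaged functions are a standard device \cite{ENW95}. What is new is the comparison between the replay and a non-Markovian network, with an error that does not accumulate over losses or busy periods.

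Section II defines the model and the estimator, and gives the counterexample. Section III proves the two propositions, Section IV applies them to stochastic approximation, and Section V concludes.

\section{Motivation, Problem Setting, and Preliminary Results}

Consider an open network of $n$ single-server FIFO queues. Node $j$ holds at most $k_j\in\{0,1,\ldots,\infty\}$ jobs, including the one in service. A job that arrives at a full node, from outside or from another node, is lost. The service times at node $j$ are i.i.d., positive and finite, with distribution $F_j$. A job leaving node $i$ goes to node $j$ with probability $p_{ij}$, and otherwise exits to the outside, which we call node 0. We assume that $p_{ii}=0$ and that $P=(p_{ij})_{i,j=1}^n$ has spectral radius less than 1.

A total of $N$ jobs arrive from outside, where $E[N^2]<\infty$. Their number, arrival times and entry nodes may have any joint law. The external arrivals, the service times and the routing decisions are mutually independent. The network starts empty and is observed until all jobs have left. Simultaneous events are processed one at a time: first the departures, in a fixed order of the nodes, and then the external arrivals.

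Let $\ell(k)$ be the expected number of lost jobs. For $\kappa\in\mathbb{R}^n$ we put $\ell(\kappa):=\ell(\lceil\kappa\rceil^+)$. Rounding, positive parts and inequalities are taken coordinatewise, a scalar added to a vector is added to each coordinate, and $\|\cdot\|$ is the Euclidean norm. The criterion of \cite{WC13} for a random vector $G$ that estimates a gradient $g$ is
\begin{equation}\label{crit}
\|E[G]-g\|\ \le\ \alpha\|g\|,\qquad \alpha<1 .
\end{equation}

The \emph{nominal} network is the one being observed. Its \emph{trace} is the sequence of its events $i\to j$, each recording that a job left node $i$ for node $j$, whether or not it was admitted there. The estimator uses the trace and nothing else.

\begin{definition}
The \emph{replay} of a trace at $\kappa\in\mathbb{R}^n$ maintains a real content $y_j$, initially 0, and a set of tokens, initially empty, at each node. It processes an event $i\to j$ as follows.
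\begin{enumerate}
\item If $i=0$, let $\xi=1$. Otherwise let $\xi=\min\{1,y_i\}$; if $y_i\le1$, move all tokens at node $i$ to node $j$; and subtract $\xi$ from $y_i$.
\item If $j\ne0$, add $\xi$ to $y_j$. If now $y_j>\kappa_j^+$, the node \emph{spills}: the excess is lost, all tokens at node $j$ are destroyed, and, provided that $\kappa_j>0$, one token of type $j$ is created there.
\end{enumerate}
We write $\tilde L(\kappa)$ for the total amount lost, and $H_j(\kappa)$ for the number of tokens of type $j$ that reach node 0.
\end{definition}

The replay is an SFM whose inflows and service capacities are the observed events. If tokens are kept in linked lists, all of $H=(H_1,\ldots,H_n)$ is computed on line in constant amortized time per event. Moreover, $H_j$ is at most the number of busy periods of virtual node $j$ that contain a spill. For one queue and $\kappa=k$ it equals that number, so $-H(k)$ is the estimator of \cite{C02,WC13}, with loss measured in jobs.

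\begin{lemma}
Fix a trace of the network with buffer sizes $k$. For $\kappa\le k$, the virtual contents never exceed the nominal ones, and $\tilde L(\kappa)$ is nonincreasing, continuous and piecewise affine. For almost every such $\kappa$,
\begin{equation}\label{ipa}
\nabla\tilde L(\kappa)\ =\ -H(\kappa).
\end{equation}
\end{lemma}
\begin{proof}
The updates are compositions of the maps $\min\{1,y_i\}$, $(y_i-1)^+$ and $\min\{y_j+\xi,\kappa_j^+\}$. Hence all contents and transferred amounts are nondecreasing, continuous and piecewise affine in $\kappa$. At $\kappa=k$ the replay reproduces the nominal network. For $\kappa\le k$ it is therefore dominated by that network and ends empty, so $\tilde L(\kappa)$ is $N$ minus the amount transferred to node 0.

Outside a finite union of hyperplanes, the outcome of each test in Definition 1 is locally constant in $\kappa$. Differentiating the updates there shows, by induction on the events, that $\partial y_i/\partial\kappa_j$ is the number of tokens of type $j$ at node $i$, and that $\partial\xi/\partial\kappa_j$ is the number of them moved. Summing over the transfers to node 0 gives (\ref{ipa}).
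\end{proof}

It is tempting to use $-H(k)$ for networks. The next example shows that this can fail at every scale.

\begin{example}
Two nodes are in tandem, with constant service times 1 and 2. A batch of $m$ jobs arrives at node 1 at time 0, and another at node 2 at time $1/4$. Single jobs arrive at node 1 at the times $2i-1/2$, $i=1,\ldots,m$. Let $2\le k_1,k_2<m$.

The batches lose $2m-k_1-k_2$ jobs, and node 1 admits all the single jobs. It releases jobs at the times $1,2,\ldots,2k_1-1$, when it first empties, and then at the times $2i+1/2$, $i=k_1,\ldots,m$. Node 2 frees a place at each time $2i+1/4$, $i\ge1$. It rejects the jobs that arrive at the times $1$ and $2,4,\ldots,2k_1-2$, and admits the rest. These are $k_1$ further losses, so
\[
\ell(k)\ =\ 2m-k_2 .
\]
The true gradient is $(0,-1)$, and the same holds in the fluid limit $m\to\infty$.

Now take $\kappa=k$. The token of type 1 enters node 2 at time $2k_1-1$, after the last spill. It exits along with one token of type 2, so $-H(k)=(-1,-1)$. Thus (\ref{crit}) fails for all these $m$ and $k$. If places in the two buffers cost $1/2$ and $1$, the total cost has gradient $(1/2,0)$, while its estimate is $(-1/2,0)$.
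\end{example}

In the fluid limit of this example, the emptying of node 1 ends the overflow of node 2. The SFM divides a perturbation at such an event in a ratio determined by flow rates (cf.\ \cite{Sun04}). A token can only survive or die, and at $\kappa=k$ its fate is decided by the last few jobs of the busy period, which are atypical. Drawing $\kappa$ at random below $k$ will remove this effect.

\begin{remark}
Some averaging of $\ell$ is also needed, because $-H\le0$ whereas a unit finite difference of $\ell$ can be positive. Let node 1 have unit service times, and receive two jobs at time 0 and one at each of the times $3/2,5/2,\ldots$. Raising $k_1$ from 1 to 2 saves one job, but moves the later departures from half-integer to integer times. Suppose that they go to a node with one place and service time $1/4$, which receives external jobs at the times $i-1/8$. Then they are all admitted in the first case and all lost in the second.
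\end{remark}

\section{Error Analysis: Networks of $G/GI/1/k$ Queues}

We first prove a sample-path comparison between two systems. We then construct a probability space on which it applies to a replay and a true network.

A \emph{system} is either a network or a replay at a nonnegative integer vector $\kappa$. In the latter case, a departure from node $i\ge1$ is an event $i\to j$ with $\xi=1$. The destination of a departure is its \emph{label}. Consider two systems, indexed by $-$ and $+$, with the same external arrivals. Denote their buffer sizes by $k^\pm$, their contents by $x^\pm$ and their total losses by $L^\pm$. Merge their events into one chronological sequence, in which each external arrival is a single event acting on both.

\begin{definition}
\begin{enumerate}
\item The systems are \emph{$b$-close at node $j$} if the following holds for every block of consecutive events. If node $j$ of one system is nonempty just before each event of the block, then in that block the other system has at most $b$ more departures from node $j$ than this one.
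\item Given positive integers $r_1,\ldots,r_n$, the labels are \emph{linked} if they are produced as follows. Each system has a list of labels for each node $i$, initially empty. At a departure from node $i$ it uses the first unused entry of its list. If there is none, it draws a new label, appends it to its own list and uses it. It also \emph{shares} the new label, by appending it to the other system's list, with one exception: system $+$ does not share when system $-$ already has $r_i$ unused entries for node $i$.
\end{enumerate}
\end{definition}

Linking makes the two systems send their jobs to the same places even though they release them at different times. At each node, at most one of the two lists has unused entries.

\begin{lemma}
Let the two systems start and end empty, and let their labels be linked. Suppose that there are nonnegative integers $b_j$ and $q_{ij}$ such that, with $q_j:=\sum_{i=1}^nq_{ij}$, the following hold for $i,j=1,\ldots,n$:
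\begin{enumerate}
\item[(a)] the systems are $b_j$-close at node $j$;
\item[(b)] any $r_i$ or fewer consecutive entries of a list for node $i$ include at most $q_{ij}$ labels equal to $j$;
\item[(c)] $r_j\ge q_j+b_j+1$;
\item[(d)] either $k_j^-=0$ or $k_j^+\ge k_j^-+2r_j$.
\end{enumerate}
Then $L^+\le L^-$.
\end{lemma}
\begin{proof}
Let $u_j$ be the number of unused entries of system $+$ for node $j$, minus that of system $-$. Let $v_j$ be the number of unused entries equal to $j$ in all the lists of system $+$, minus the corresponding number for system $-$. Put
\[
w_j\ :=\ x_j^--x_j^+-v_j .
\]
These variables start at 0, and $u_j\ge-r_j$ by construction. They change only in the following ways.
\begin{itemize}
\item A departure of system $-$ from node $j$ raises $u_j$ by 1 and lowers $w_j$ by 1.
\item A departure of system $+$ from node $j$ raises $w_j$ by 1 and lowers $u_j$ by 1, except that $u_j$ is unchanged if a new label is not shared. This happens only when $u_j=-r_j$.
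\item An arrival at node $j$ leaves $u_j$ unchanged. It does not raise $w_j$ unless system $+$ rejects it, in which case it raises $w_j$ by at most 1.
\end{itemize}
For the last item, note that a transfer to node $j$ in system $-$ raises $v_j$ by 1, while a transfer to node $j$ in system $+$ lowers $v_j$ by at most 1.

Call node $j$ \emph{open} if $k_j^->0$. We claim that after every event
\begin{align}
u_j&\le r_j &&\text{for all } j,\label{inv1}\\
u_j+w_j&\le 0 &&\text{for all open } j.\label{inv2}
\end{align}
By (b), whenever (\ref{inv1}) holds we have $|v_j|\le q_j$ for all $j$. Assume that the claim holds at all steps before event $t$.

We prove (\ref{inv1}) first. If $j$ is not open then $u_j\le0$, since system $-$ never has a departure from it. Let $j$ be open, and suppose that $u_j>q_j$ after event $t$. Let $s\le t$ be the last event at which $u_j$ rose from $q_j$ to $q_j+1$. After each of the events $s,\ldots,t-1$, (\ref{inv2}) gives
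\[
x_j^+\ \ge\ u_j-v_j\ >\ 0 .
\]
Hence (a) applies to the block $s+1,\ldots,t$. Since $u_j$ is positive there, every departure of system $+$ from node $j$ in the block lowers it. Consequently $u_j\le q_j+1+b_j\le r_j$ after event $t$.

We now know that $|v_j|\le q_j$ up to and including event $t$. Let $j$ be open. After any event up to $t$ in which system $+$ rejects a job at node $j$, (c) and (d) give
\begin{equation}\label{rej}
w_j\ \le\ k_j^--k_j^++q_j\ \le\ -r_j .
\end{equation}
So (\ref{inv2}) holds if event $t$ is such a rejection. The only other event that can raise $u_j+w_j$ is a departure of system $+$ from node $j$ with an unshared label. Then $u_j=-r_j$, and we have to show that $w_j\le r_j$.

Suppose that $w_j>q_j$ after event $t$, and let $s\le t$ be the last event at which $w_j$ rose from $q_j$ to $q_j+1$. After each of the events $s,\ldots,t$ we have
\[
x_j^-\ \ge\ w_j+v_j\ >\ 0 ,
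\]
and by (\ref{rej}) none of these events is a rejection by system $+$ at node $j$. Over the block $s+1,\ldots,t$, the increase of $w_j$ is thus at most the number of departures from node $j$ in system $+$ minus that in system $-$. By (a), $w_j\le q_j+1+b_j\le r_j$. This proves the claim.

At the end both systems are empty, so (\ref{inv2}) says that $u_j\le v_j$ for open $j$. Let $S=\{j:u_j>0\}$; all its nodes are open. System $+$ has exactly $\sum_{j\in S}u_j$ unused entries, and at least $\sum_{j\in S}v_j$ of them have labels in $S$. Therefore all of them have labels in $S$, and none is 0. Every entry used by system $-$ also appears in a list of system $+$. It follows that system $+$ has at least as many exits as system $-$, and hence no more losses.
\end{proof}

We next couple the service times at node $j$ of two networks, in one of two ways.

The first way, a standard thinning construction (cf.\ \cite{Whitt81}), applies when $F_j$ has increasing failure rate (IFR). This means that it has a nondecreasing hazard rate $\eta$ on $[0,\omega)$, where $\omega\le\infty$ is the right endpoint of its support; an atom at $\omega$ is allowed. Constant, uniform, exponential and Erlang times are examples. The two servers use one unit-rate Poisson process on $[0,\infty)^2$. A service started at time $s$ ends at the first $t>s$ for which there is a point $(t,\zeta)$ with $\zeta\le\eta(t-s)$, or at $s+\omega$ if that is earlier.

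The second way applies to any $F_j$ and has a parameter $z>0$. Each server has a list of service times, which it uses in order. Let $W$ be the unfinished work on its list, counting the rest of the current service and all unused entries. A server that must start a service and has no unused entry draws one from $F_j$ and appends it to its own list. It also appends it to the other server's list if the other server's $W$ is at most $z$ at that moment.

\begin{lemma}
\begin{enumerate}
\item Under the first coupling, the networks are 3-close at node $j$.
\item Under the second coupling, let $\nu\ge1$ be an integer. Suppose that in both lists every entry is at most $z$, and any $\nu$ consecutive entries add up to more than $2z$. Then the networks are $(3\nu+2)$-close at node $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a block of events that starts at time $s$ and ends at time $t$, and suppose that server $X$ is nonempty before each of them. Then $X$ works throughout $(s,t)$. Let $D^X$ and $D^Y$ be the numbers of departures in $(s,t)$ from $X$ and from the other server, $Y$. Since $Y$ has at most one departure at each endpoint, it suffices to show that $D^Y-D^X$ is at most 1 in part 1, and at most $3\nu$ in part 2.

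In part 1, suppose that $Y$ starts a service during $(s,t)$. The service then in progress at $X$ is at least as old, so it ends no later. Hence, if $Y$ has departures at $t_1<t_2$ in $(s,t)$, then $X$ has one in $(t_1,t_2]$. This gives $D^Y\le D^X+1$.

In part 2 we always have $W^X,W^Y\le2z$, so each list has at most $\nu$ unfinished entries. The entries that $Y$ completes in $(s,t)$ are of three kinds. At most $\nu$ of them were on its list at time $s$. At most $D^X+\nu$ were appended to both lists during $(s,t)$, because $X$ either completes such an entry before $t$ or still has it unfinished. The others were drawn by $Y$ during $(s,t)$ and not shared. We show that these draws all occur before time $s+z$. There are then at most $\nu$ of them, which completes the proof.

Let $\Delta=W^X-W^Y$. During $(s,t)$ it does not increase between draws, or at a draw by $Y$. Just after a draw by $X$, or a shared draw by $Y$, it is at most $z$. Thus, once either of these has occurred, $\Delta\le z$ for the rest of the interval. An unshared draw by $Y$ at a time $\tau\in(s,t)$ requires $\Delta=W^X>z$. Hence nothing was appended to the list of $X$ between $s$ and that draw, and
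\[
z\ <\ W^X(\tau)\ =\ W^X(s)-(\tau-s)\ \le\ 2z-(\tau-s).
\]
So $\tau<s+z$.
\end{proof}

Let $\tilde\ell_k(\kappa):=E[\tilde L(\kappa)]$, where the trace comes from the network with buffer sizes $k$. For an integer $c\ge1$ and a real $\delta\ge0$, we call $(c,\delta)$ a \emph{margin} if
\begin{equation}\label{margin}
\ell(\kappa+c)-\delta\ \le\ \tilde\ell_k(\kappa)\ \le\ \ell(\kappa-c)+\delta
\end{equation}
for all $k$ and all real $\kappa\le k$. Put $\bar F(x):=\max_j(1-F_j(x))$. The first main result is the following.

\begin{proposition}
\begin{enumerate}
\item Suppose that the routing graph has no directed cycle, and that each $F_j$ is either IFR or supported on a compact subset of $(0,\infty)$. There is a $c$, depending only on $P$ and the $F_j$, such that $(c,0)$ is a margin for every external arrival process. For tandems and trees with IFR service times one can take $c=8n+1$.
\item For arbitrary $P$ and $F_j$ there are constants $C,\gamma>0$, depending only on them, such that $(c,\delta)$ is a margin for every $c\ge1$, with
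\begin{equation}\label{delta}
\delta\ =\ C\,E[N^2]\,c\,\big(\bar F(\gamma c)+e^{-\gamma c}\big).
\end{equation}
\end{enumerate}
\end{proposition}
In particular, if the service times have an exponential moment, any $\delta\in(0,1)$ is attained with $c=O(\log(2+E[N^2]/\delta))$.

\begin{proof}
Condition on the external arrivals. By Lemma 1,
\[
\tilde\ell_k(\lceil\kappa\rceil)\ \le\ \tilde\ell_k(\kappa)\ \le\ \tilde\ell_k(\lceil\kappa\rceil-1).
\]
For the lower bound in (\ref{margin}), let system $-$ be the replay at $\lceil\kappa\rceil^+$, and let system $+$ be a second network, with buffer sizes $(\lceil\kappa\rceil+c)^+$. For the upper bound, let system $-$ be a second network with buffer sizes $(\lceil\kappa\rceil-c)^+$, and let system $+$ be the replay at $(\lceil\kappa\rceil-1)^+$. In both cases we have to show that $E[L^+]\le E[L^-]+\delta$. Condition (d) of Lemma 2 holds provided that
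\begin{equation}\label{cr}
c\ \ge\ 1+2\max_jr_j .
\end{equation}

Run the nominal network, its replay and the second network together. Couple the service times of the two networks, node by node, as described before Lemma 3. Link the labels of the replay with those of the second network, drawing new labels from the routing distributions. A nominal departure that is also a departure of the replay takes the replay's label. Any other nominal departure takes a new label, which is recorded in a separate list for that node.

We check that both networks have the correct laws. Before each draw, its distribution and the lists that receive it are determined by the past and by the Poisson processes. Moreover, no two lists belonging to the same network receive a common draw. Condition on the Poisson processes, and extend all lists by further independent draws. By optional skipping \cite{Doob36}, the lists of either network are then independent i.i.d.\ sequences with the prescribed distributions. They are also independent of the Poisson processes. The trajectory of each network is a function of these processes and of its own lists, and does not depend on an entry before using it. So its service times and routing decisions are as specified in Section II.

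Closeness passes from the nominal network to its replay. Indeed, every departure of the replay is a nominal departure. Conversely, while node $j$ of the replay is nonempty, so is the nominal node, by Lemma 1, and every nominal departure from it is a departure of the replay. Lemma 3 therefore supplies condition (a). It remains to choose the $r_j$ so that (b), (c) and (\ref{cr}) hold.

For part 1, use the first coupling at the IFR nodes, with $b_j=3$. At a node whose service times lie in $[z',z]$, $z'>0$, use the second coupling with $\nu=\lfloor2z/z'\rfloor+1$ and $b_j=3\nu+2$. Define recursively, along the acyclic routing graph,
\[
r_j\ =\ b_j+1+\sum_{i:\,p_{ij}>0}r_i .
\]
Put $q_{ij}=r_i$ if $p_{ij}>0$, and $q_{ij}=0$ otherwise. Then (a)--(c) hold w.p.1, so $L^+\le L^-$ for any $c$ satisfying (\ref{cr}). If all nodes are IFR and there is at most one directed path between any two of them, then $r_j\le4n$.

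For part 2, let $d=\lceil(n+1)(I-P^T)^{-1}\mathbf{1}\rceil$, where $\mathbf{1}$ is the vector of ones. Then $d_j\ge1+\sum_ip_{ij}d_i$. Choose $\gamma_0>0$ such that $e^{2\gamma_0}\int e^{-x}dF_j(x)<1$ for all $j$. Set
\begin{align*}
K&=\Big\lfloor\frac{c-1}{2\max_jd_j}\Big\rfloor, & r_j&=Kd_j,\\
\nu&=\lfloor K/6\rfloor-1, & q_{ij}&=\Big\lfloor p_{ij}r_i+\frac{K}{2n}\Big\rfloor .
\end{align*}
We may assume that $\nu\ge1$, because for bounded $c$ the assertion is trivial once $C$ is large. Use the second coupling at every node, with $z=\gamma_0\nu$ and $b_j=3\nu+2$. Then (\ref{cr}) holds. So does (c), since $q_j\le r_j-K/2$ and $b_j+1\le K/2$.

Below, $C$ and $\gamma$ denote positive constants that depend only on $P$ and the $F_j$. The route of a job is a Markov chain with matrix $P$, possibly cut short by a loss. Hence, except with probability $CNe^{-\gamma c}$, no job in either network is served more than $c$ times. In that case at most $2Nc$ entries are appended to any list during the run. At a given position of an extended list:
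\begin{itemize}
\item the service time exceeds $z$ with probability at most $\bar F(\gamma c)$;
\item the next $\nu$ service times add up to at most $2z$ with probability at most $Ce^{-\gamma c}$, by Chernoff's bound and the choice of $\gamma_0$;
\item the next $r_i$ labels include more than $q_{ij}$ equal to $j$ with probability at most $\exp(-K/(2n^2d_i))\le Ce^{-\gamma c}$, by Hoeffding's inequality.
\end{itemize}
By a union bound, conditions (a) and (b) hold except with probability $CNc(\bar F(\gamma c)+e^{-\gamma c})$. When they hold, $L^+\le L^-$; otherwise $L^+-L^-\le N$. Averaging over the arrivals gives (\ref{delta}).
\end{proof}

Read in the other direction, (\ref{margin}) states that
\[
\tilde\ell_k(\kappa+c)-\delta\ \le\ \ell(\kappa)\ \le\ \tilde\ell_k(\kappa-c)+\delta
\]
whenever $\kappa+c\le k$. One trace thus gives unbiased estimates of lower and upper bounds on the loss at all such $\kappa$. These are a-posteriori bounds of the general kind proposed at the end of \cite{WC13}.

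\begin{remark}
The value $8n+1$ has the right order. Consider $n\ge5$ nodes in tandem with unit service times, and let $k_j=\infty$, $\kappa_j=2n$ and $c\le n-4$. A very large batch arrives at node $j$ at time $j/(n+1)$. The nominal servers then stay busy, and their phases let a job cross an empty replay within one time unit. Now repeat the following episode at widely spaced integer times $t$. At time $t$, $n$ jobs arrive at node 1, and at each of the times $t,\ldots,t+n-1$, $2n$ jobs arrive at node $n$.

In the replay nothing reaches node $n$ after time $t+n$, so an episode yields at most $3n$ exits. In the network with buffer sizes $2n-c$, node $n$ serves $n-1$ jobs by time $t+n-1$, is full at that time, and admits at least $n-2$ jobs later. This gives at least $4n-c-3>3n$ exits. The initial batches yield at most $2n^2$ exits in the replay. After more than $2n^2$ episodes, therefore, $\tilde\ell_k(\kappa)>\ell(\kappa-c)$.
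\end{remark}

We turn from values to gradients, beginning with a fixed nominal network.

\begin{corollary}
Let $(c,\delta)$ be a margin, let $k$ be finite, and let $\kappa=k-U$, where $U$ is uniform on $[0,h]^n$ and independent of the trace. Let $\kappa^0$ and $\kappa^1$ be $\kappa$ with its $j$th coordinate replaced by $k_j$ and $k_j-h$, respectively. Then
\begin{align*}
hE[H_j(\kappa)]&\ \ge\ E[\ell(\kappa^1+c)-\ell(\kappa^0-c)]-2\delta,\\
hE[H_j(\kappa)]&\ \le\ E[\ell(\kappa^1-c)-\ell(\kappa^0+c)]+2\delta .
\end{align*}
\end{corollary}
\begin{proof}
Integrating (\ref{ipa}) over $U_j$ gives $hE[H_j(\kappa)]=E[\tilde\ell_k(\kappa^1)-\tilde\ell_k(\kappa^0)]$. Now apply (\ref{margin}).
\end{proof}

\begin{remark}
Corollary 1 restores the consistency that fails in Example 1. Consider networks indexed by $m$, with margins $c,\delta=o(m)$. Suppose that $m^{-1}[\ell_m(m\theta)-\ell_m(m\theta_0)]$ converges, uniformly near $\theta_0>0$, to a function $\ell_\infty(\theta)$ that is differentiable at $\theta_0$. Take $k=\lceil m\theta_0\rceil$ and $h=\epsilon m$. Expanding $\ell_\infty$ to first order in the two bounds gives
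\[
\lim_{\epsilon\to0}\ \limsup_{m\to\infty}\ \|E[H(\kappa)]+\nabla\ell_\infty(\theta_0)\|\ =\ 0 .
\]
By (\ref{delta}), such margins exist when $P$ and the $F_j$ are fixed, the $F_j$ have finite fourth moments, and $E[N^2]=O(m^4)$. This covers both fluid and diffusion scaling.
\end{remark}

To obtain (\ref{crit}) with no regularity assumption on $\ell$, we randomize the real buffers as well. Given $\theta\in\mathbb{R}^n$ and $h>0$, let $U$ and $V$ be vectors whose $2n$ coordinates are independent and exponential with mean $h$. Set
\begin{equation}\label{dither}
k\ =\ \lceil\theta+V\rceil^+,\qquad \kappa\ =\ \theta+V-U .
\end{equation}
Observe the network with buffer sizes $k$, and compute $H=H(\kappa)$ from its trace. The function whose gradient we estimate is
\[
\bar\ell(\theta)\ :=\ E[\ell(\kappa)] .
\]
This is the expected loss of the true discrete network when its buffer sizes are obtained from $\theta$ by adding centered noise of scale $h$ and rounding up. The second main result is the following.

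\begin{proposition}
Let $(c,\delta)$ be a margin, let $\alpha\in(0,1)$, and let $h\ge28nc/\alpha$. Then, for every $\theta\in\mathbb{R}^n$,
\begin{equation}\label{rel}
\|E[-H]-\nabla\bar\ell(\theta)\|\ \le\ \alpha\|\nabla\bar\ell(\theta)\|+\delta .
\end{equation}
In the setting of Proposition 1.1, the criterion (\ref{crit}) therefore holds for all $\theta$ and all external arrival processes, with a single value of $h$.
\end{proposition}
\begin{proof}
Since $\ell$ need not be monotone, we introduce a monotone reference function. Let $\phi$ be the function $\tilde\ell_k$ for infinite nominal buffers, and let $\bar\phi(\theta):=E[\phi(\kappa)]$. Apply (\ref{margin}) to both the infinite and the actual nominal buffers. It follows that for every $y\le k$ the three numbers $\ell(y)$, $\tilde\ell_k(y)$ and $\phi(y)$ lie in the interval
\[
[\,\phi(y+2c)-2\delta,\ \phi(y-2c)+2\delta\,].
\]
Denote the length of this interval by $\Gamma(y)$.

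Let $e_j$ be the $j$th unit vector. For a bounded function $\psi(y)$, which may also depend on $V$, define
\[
{\cal D}_j\psi\ :=\ \frac1h\,E[\psi(\kappa+U_je_j)-\psi(\kappa)],
\]
and write ${\cal D}\psi$ for the vector of these numbers. By (\ref{ipa}) and integration by parts in $U_j$, we have $E[-H]={\cal D}\tilde\ell_k$.

The coordinates of $\kappa-\theta$ are independent, with density $\pi(x)=e^{-|x|/h}/(2h)$. If $\pi_V$ denotes the density of $V_j$, then $-\pi'=(\pi_V-\pi)/h$. Differentiating the convolutions gives $\nabla\bar\ell(\theta)={\cal D}\ell$ and $\nabla\bar\phi(\theta)={\cal D}\phi$.

Let $\psi$ be either $\tilde\ell_k-\ell$ or $\ell-\phi$. Then $|\psi|\le\Gamma$ at both $\kappa$ and $\kappa+U_je_j$. Since $\pi_V\le2\pi$,
\begin{equation}\label{Dpsi}
|{\cal D}_j\psi|\ \le\ \frac3h\,E[\Gamma(\kappa)] .
\end{equation}

By Lemma 1, each $\partial\bar\phi/\partial\theta_i$ is the convolution of a nonpositive function with the density of $\kappa-\theta$. Shifting every coordinate by $t$ changes this density by a factor of at most $e^{n|t|/h}$. Hence $\|\nabla\bar\phi(\theta+t)\|_1\le e^{n|t|/h}\|\nabla\bar\phi(\theta)\|_1$, and
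\begin{align*}
E[\Gamma(\kappa)]&=\int_{-2c}^{2c}\|\nabla\bar\phi(\theta+t)\|_1\,dt+4\delta\\
&\le\ 4c\,e^{2nc/h}\sqrt n\,\|\nabla\bar\phi(\theta)\|+4\delta .
\end{align*}
Combining this with (\ref{Dpsi}) and $h\ge28nc/\alpha$, we obtain
\begin{align}
\|{\cal D}\psi\|&\le\frac{12nc}{h}e^{2nc/h}\|\nabla\bar\phi(\theta)\|+\frac{12\sqrt n}{h}\,\delta\nonumber\\
&\le\ \frac\alpha2\|\nabla\bar\phi(\theta)\|+\frac\delta2 ,\label{last}
\end{align}
where we used $(3/7)e^{1/14}<1/2$.

Denote the right-hand side of (\ref{last}) by $R$. With $\psi=\ell-\phi$, (\ref{last}) gives $\|\nabla\bar\phi(\theta)\|\le\|\nabla\bar\ell(\theta)\|+R$. Substituting this in the definition of $R$ yields $R\le\alpha\|\nabla\bar\ell(\theta)\|+\delta$. With $\psi=\tilde\ell_k-\ell$, (\ref{last}) shows that the left-hand side of (\ref{rel}) is at most $R$.
\end{proof}

\section{Application to Optimization}

As in \cite{WC13}, we balance losses against the cost of buffers. Let $g(\theta)$ be a cost that is bounded below and has a Lipschitz gradient with $\|\nabla g\|\le a$. An example is $g(\theta)=E[\sum_ja_j\kappa_j^+]$ with prices $a_j\ge0$. Let $f:=\bar\ell+g$.

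At iteration $i$ the algorithm draws $k$ and $\kappa$ from $\theta_i$ by (\ref{dither}), observes one independent run, computes its token count $H^{(i)}$, and sets
\[
\theta_{i+1}\ =\ \theta_i-\lambda_i\big(\nabla g(\theta_i)-H^{(i)}\big).
\]
The initial point is fixed, and the positive step sizes satisfy $\sum\lambda_i=\infty$ and $\sum\lambda_i^2<\infty$.

\begin{corollary}
Under the assumptions of Proposition 2,
\[
\limsup_{I\to\infty}\ \frac{\sum_{i\le I}\lambda_iE\|\nabla f(\theta_i)\|^2}{\sum_{i\le I}\lambda_i}\ \le\ \Big(\frac{\alpha a+\delta}{1-\alpha}\Big)^2 .
\]
\end{corollary}
\begin{proof}
Put $\beta=\alpha a+\delta$, and let $G$ be the conditional mean of $\nabla g(\theta_i)-H^{(i)}$ given $\theta_i$. By (\ref{rel}), $\|G-\nabla f\|\le\alpha\|\nabla f\|+\beta$ at $\theta_i$. Therefore
\[
\langle\nabla f,G\rangle\ \ge\ \frac{1-\alpha}{2}\|\nabla f\|^2-\frac{\beta^2}{2(1-\alpha)} .
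\]
The gradient of $\bar\ell$ is Lipschitz, because $\ell$ is bounded and $\pi'$ has bounded variation. Also, $\|H^{(i)}\|_1$ is at most the number of events in the run, whose second moment is bounded uniformly in $k$. Hence, for some constant $C'$,
\[
Ef(\theta_{i+1})\ \le\ Ef(\theta_i)-\lambda_iE\langle\nabla f(\theta_i),G\rangle+C'\lambda_i^2 .
\]
Summing over $i$, and using that $f$ is bounded below, gives the result.
\end{proof}

Thus the algorithm balances marginal losses against prices up to a fraction $\alpha/(1-\alpha)$ of the price level $a$, plus a term of order $\delta$.

The effect of the randomization can be computed exactly in Example 1. Use the uniform perturbation of Corollary 1, with $1\le h<\min\{k_1,k_2\}-1$. If $j-1<\kappa_1<j$, the token of type 1 enters node 2 at time $2j-1$, and survives that event. If $j<k_1$, the replay transfers a whole job to node 2 at time $2j$, and the resulting spill destroys the token. If $j=k_1$, there is no later spill. So $H_1=1$ when $U_1<1$ and $H_1=0$ when $U_1>1$. The bias in this coordinate drops from 1 to exactly $1/h$, which also shows that the order $1/h$ in Corollary 1 cannot be improved.

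\section{Conclusions}

The counting estimator of the SFM framework cannot be trusted in networks with interior losses when it is evaluated at the nominal buffer sizes. Evaluated at randomly reduced sizes on the same trace, it satisfies a relative-error bound that is uniform over buffer sizes and loads, for general routing and service times. It still needs only one sample path, no model, and constant amortized work per event.

The guarantee has limitations. It concerns the loss averaged over a width $h$ that grows with the size of the network, and our constants are conservative, so it is most useful for large buffers. Since the loss is not convex, the resulting optimality statement is local. Three questions remain open: whether the logarithm in the margin can be removed when there is feedback, whether the unmodified estimator is consistent in nondegenerate heavy traffic, and whether a similar comparison holds for networks with several job classes.

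\begin{thebibliography}{99}

\bibitem{HoCao} Y.C. Ho and X.R. Cao, \emph{Perturbation Analysis of Discrete Event Dynamic Systems}, Kluwer, 1991.

\bibitem{CP99} C.G. Cassandras and C.G. Panayiotou, ``Concurrent sample path analysis of discrete event systems,'' \emph{Discrete Event Dynamic Systems}, vol. 9, 1999.

\bibitem{C02} C.G. Cassandras, Y. Wardi, B. Melamed, G. Sun, and C.G. Panayiotou, ``Perturbation analysis for online control and optimization of stochastic fluid models,'' \emph{IEEE Trans. Automatic Control}, vol. 47, 2002.

\bibitem{WC13} Y. Wardi and C.G. Cassandras, ``Approximate IPA: Trading unbiasedness for simplicity,'' arXiv:1308.0717, 2013.

\bibitem{Sun04} G. Sun, C.G. Cassandras, Y. Wardi, C.G. Panayiotou, and G.F. Riley, ``Perturbation analysis and optimization of stochastic flow networks,'' \emph{IEEE Trans. Automatic Control}, vol. 49, 2004.

\bibitem{LR19} D. Lipshutz and K. Ramanan, ``A Monte Carlo method for estimating sensitivities of reflected diffusions in convex polyhedral domains,'' \emph{Stochastic Systems}, vol. 9, 2019; arXiv:1711.11506.

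\bibitem{CDN24} E. Che, J. Dong, and H. Namkoong, ``Differentiable discrete event simulation for queuing network control,'' arXiv:2409.03740, 2024.

\bibitem{TW89} P. Tsoucas and J. Walrand, ``Monotonicity of throughput in non-Markovian networks,'' \emph{J. Applied Probability}, vol. 26, 1989.

\bibitem{AT90} V. Anantharam and P. Tsoucas, ``Stochastic concavity of throughput in series of queues with finite buffers,'' \emph{Advances in Applied Probability}, vol. 22, 1990.

\bibitem{RA98} R. Rajan and R. Agrawal, ``Concavity of queueing systems with NBU service times,'' \emph{Advances in Applied Probability}, vol. 30, 1998.

\bibitem{CS89} C.G. Cassandras and S.G. Strickland, ``Observable augmented systems for sensitivity analysis of Markov and semi-Markov processes,'' \emph{IEEE Trans. Automatic Control}, vol. 34, 1989.

\bibitem{GK99} R.J. Gibbens and F.P. Kelly, ``Resource pricing and the evolution of congestion control,'' \emph{Automatica}, vol. 35, 1999.

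\bibitem{Bor65} A.A. Borovkov, ``Some limit theorems in the theory of mass service, II,'' \emph{Theory of Probability and Its Applications}, vol. 10, 1965.

\bibitem{KW96} O. Kella and W. Whitt, ``Stability and structural properties of stochastic storage networks,'' \emph{J. Applied Probability}, vol. 33, 1996.

\bibitem{ENW95} Y.M. Ermoliev, V.I. Norkin, and R.J.-B. Wets, ``The minimization of semicontinuous functions: Mollifier subgradients,'' \emph{SIAM J. Control and Optimization}, vol. 33, 1995.

\bibitem{Whitt81} W. Whitt, ``Comparing counting processes and queues,'' \emph{Advances in Applied Probability}, vol. 13, 1981.

\bibitem{Doob36} J.L. Doob, ``Note on probability,'' \emph{Annals of Mathematics}, vol. 37, 1936.

\end{thebibliography}

\end{document}
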